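# A Two-Line Derivation of Credit Assignment in Multi-Agent Q-Learning with Linear Value Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear value factorization lets a team of agents learn individual value functions from one shared reward. Wang, Ren, Han, Ye and Zhang showed that its fitted Q-iteration has a closed form, which performs a counterfactual credit assignment. Their proof constructs a Moore–Penrose inverse and checks it entry by entry. In this paper, we obtain the full theorem by expanding one variance and completing the square. The resulting identity displays all minimizers at once, without the orthogonality check of the classical projection argument or the coupled equations of a first-order argument. It also shows that pairwise independence of the agents is enough. Finally, we give short proofs of the accompanying offline divergence and on-policy stability results. For stability, the admissible exploration rate improves from exponentially small in the number of agents $n$ to the optimal order $1/n$.

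## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents act on their own observations to maximize a common return. The joint action space grows exponentially with the team, and the shared reward does not say which agent earned it. Value factorization addresses both problems by building the joint value $Q_{\rm tot}$ from individual values $Q_i$ [2, 3]. The simplest choice, used by value-decomposition networks (VDN) [2], is $Q_{\rm tot}=\sum_i Q_i$.

Wang et al. [1] studied this choice through fitted Q-iteration [4]. Their main theorem [1, Theorem 1] describes every solution of one iteration. Each agent learns the average target of its own action, minus $(n-1)/n$ times a baseline, plus a residue that cancels across the team. This connects VDN to counterfactual credit assignment [5], and their convergence analysis of linear factorization rests on it.

The statement is short, but its proof takes several pages of matrix computation. We observe that the loss already contains the answer. Variances of independent terms add, so the joint regression splits into one regression per agent and one scalar condition on the means.

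Our contributions are the following:

1. We prove the closed form, including its whole solution space, by a two-line computation that uses only elementary properties of variance and conditional expectation.
2. We show that pairwise independence suffices for the formula, and is necessary when states are directly observed. This responds to the question in [1] of whether the assumptions can be relaxed.
3. We reprove the offline divergence and on-policy stability results of [1]. The second comes with a geometric rate and an exploration threshold of optimal order in $n$.

## 2 Related Work

Additive least-squares approximation is a classical subject in statistics. For independent $Z_1,\dots,Z_n$, the best additive approximation of a random variable $Y$ is $\sum_i\mathbb E[Y\mid Z_i]-(n-1)\mathbb EY$. This is the projection of Hoeffding [6] and Hájek [7]; see [8, Lemma 11.10]. Applied state by state, it gives the joint value in the theorem of [1], and its proof is the simplest earlier route to that theorem that we know. Our argument belongs to the same analysis-of-variance tradition, and its ingredients are standard. We do not invoke the projection lemma, and we compare the two proofs in Section 4.2. The normal equations of additive regression are studied in [9]. The role of pairwise independence is familiar in experimental design as the condition of proportional frequencies [10].

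In MARL, Wan et al. [11] derive the two-agent formula for $\epsilon$-greedy data from stationarity equations, and Bhustali et al. [12] use stationarity in a two-agent matrix game. Dou et al. [13] analyze fitted Q-iteration with projection onto additive functions over continuous state spaces. Which greedy actions can persist during training is studied in [11] and by Tao et al. [14]. The present paper keeps the model of [1] and simplifies its analysis.

## 3 Notations and Preliminaries

### 3.1 Decentralized Rich-Observation Markov Decision Process (Dec-ROMDP)

Following [1], we consider agents $\mathcal N=\{1,\dots,n\}$ and finite sets $\mathcal S$, $\mathcal X$ and $\mathcal A$ of latent states, observations and individual actions. At state $s$, the agents independently receive observations $x_i\sim\Lambda(\cdot\mid i,s)$. A joint action $\mathbf a\in\mathcal A^n$ earns $r(s,\mathbf a)$ and leads to $s'\sim P(\cdot\mid s,\mathbf a)$. The discount factor is $\gamma\in[0,1)$.

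Observations are *rich*: each $x_i$ determines the state, written $s=\Lambda^{-1}(x_i)$. Throughout, $x_i$ and $\mathbf x=(x_1,\dots,x_n)$ range over observations that can be emitted. In particular, all coordinates of $\mathbf x$ decode to the same state. A multi-agent MDP (MMDP) is the case $x_i=s$. We write $Q^*(s,\mathbf a)$ and $V^*(s)$ for the optimal values of the latent MDP, and also regard them as functions of $\mathbf x$.

### 3.2 Additive Values and Decentralized Execution

The class $\mathcal Q^{\rm LVF}$ consists of all tuples $Q=[Q_i]_{i=1}^n$ of real-valued tables, with

$$
Q_{\rm tot}(\mathbf x,\mathbf a)=\sum_{i=1}^nQ_i(x_i,a_i),\qquad V_Q(\mathbf x)=\max_{\mathbf a}Q_{\rm tot}(\mathbf x,\mathbf a).
$$

The maximum is attained when each agent maximizes its own table. We denote this greedy policy by $\boldsymbol\pi_Q$, with ties broken by a fixed rule.

## 4 Multi-Agent Q-Learning with Linear Value Factorization

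In this section, we define the iteration, derive its closed form, and then study its dependence on the data. The main theorem is proved in place. The remaining proofs are in the Appendix.

### 4.1 Fitted Q-Iteration with Additive Values (FQI-LVF)

As in [1], a dataset $D$ is identified with a distribution $p_D$ of transitions $(\mathbf x,\mathbf a,r,\mathbf x')$ that covers every latent state and follows the true dynamics. The sampled and expected one-step targets are

$$
Y=r+\gamma V_{Q^{(t)}}(\mathbf x'),\qquad y^{(t)}(\mathbf x,\mathbf a)=\mathbb E[Y\mid\mathbf x,\mathbf a].
$$

**Definition 1 (FQI-LVF [1]).** One iteration selects

$$
Q^{(t+1)}=\mathcal T_D^{\rm LVF}Q^{(t)}\in\mathop{\arg\min}_{Q\in\mathcal Q^{\rm LVF}}\ \mathbb E_{p_D}\Big(Y-\sum_{i=1}^nQ_i(x_i,a_i)\Big)^2. \tag{1}
$$

### 4.2 Counterfactual Credit Assignment by Completing the Square

**Assumption 1 (Decentralized Data Collection [1]).** The behavior policy is a product of everywhere positive individual policies $\pi_i^D$, so that

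$$
p_D(\mathbf x,\mathbf a\mid s)=\prod_{i=1}^n\Lambda(x_i\mid i,s)\,\pi_i^D(a_i\mid x_i).
$$

Let $z_i\oplus z'_{-i}$ denote the tuple $\mathbf z'$ with its $i$-th coordinate replaced by $z_i$.

**Theorem 1 ([1, Theorem 1]).** *Under Assumption 1, the minimizers in Eq. (1) are exactly the tuples*

$$
\begin{aligned}
Q_i^{(t+1)}(x_i,a_i)={}&\mathop{\mathbb E}_{(x'_{-i},a'_{-i})\sim p_D(\cdot\mid x_i)}\Big[y^{(t)}(x_i\oplus x'_{-i},\,a_i\oplus a'_{-i})\Big]\\
&-\frac{n-1}{n}\mathop{\mathbb E}_{(\mathbf x',\mathbf a')\sim p_D(\cdot\mid\Lambda^{-1}(x_i))}\Big[y^{(t)}(\mathbf x',\mathbf a')\Big]+w_i(x_i),
\end{aligned}\tag{2}
$$

*where the $w_i$ are any functions with $\sum_iw_i(x_i)=0$ for all $\mathbf x$.*

*Proof.* Each entry $Q_i(x_i,a_i)$ is used at only one latent state. We may therefore fix $s$ and take all moments under $p_D(\cdot\mid s)$. The pairs $(x_i,a_i)$ are then independent, and so are the random variables $Q_i=Q_i(x_i,a_i)$. The two expectations in Eq. (2) are

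$$
g_i=\mathbb E[Y\mid x_i,a_i],\qquad \mu=\mathbb EY.
$$

Conditioning on $(x_i,a_i)$ gives $\mathbb Eg_i=\mu$ and $\operatorname{Cov}(Y,Q_i)=\operatorname{Cov}(g_i,Q_i)$. Write the loss as squared mean plus variance, and complete the square:

$$
\begin{aligned}
\mathbb E\Big(Y-\sum_iQ_i\Big)^2
&=\Big(\mu-\sum_i\mathbb EQ_i\Big)^2+\sum_i\big(\operatorname{Var}Q_i-2\operatorname{Cov}(g_i,Q_i)\big)+\operatorname{Var}Y\\
&=\Big(\mu-\sum_i\mathbb EQ_i\Big)^2+\sum_i\operatorname{Var}(Q_i-g_i)+C.
\end{aligned}\tag{3}
$$

Here $C=\operatorname{Var}Y-\sum_i\operatorname{Var}g_i$ does not depend on $Q$. The other terms are nonnegative. Since every entry has positive probability, they all vanish exactly when $Q_i=g_i+c_i$ for constants with $\sum_ic_i=-(n-1)\mu$. These tuples are therefore the minimizers, and $w_i=c_i+\frac{n-1}{n}\mu$ gives Eq. (2). Any residue with zero sum is allowed, because it leaves the loss unchanged. $\square$

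**Solution Space.** Eq. (3) explains each term of the formula. The $i$-th variance asks agent $i$ to fit the shared target on its own, up to a constant. The squared mean is the only term that couples the agents. Their separate fits count $\mu$ a total of $n$ times, so $n-1$ copies must be removed. The weight $(n-1)/n$ shares this correction equally, and the residue describes all other ways to share it. In particular, $w_i(x_i)$ depends only on the latent state.

**Remark on Assumptions.** The proof is unchanged if $Y$ is replaced by $y^{(t)}(\mathbf x,\mathbf a)$, so it covers both forms of the objective in [1]. It also applies to infinite observation spaces, with square-integrable functions and almost sure equalities. Moreover, Eq. (3) uses independence only to remove $\operatorname{Cov}(Q_i,Q_j)$ for $i\ne j$. This gives the following relaxation.

**Proposition 1.** *Drop Assumption 1, but let every pair $(x_i,a_i)$ have positive probability. Read the first term of Eq. (2) as $\mathbb E[y^{(t)}\mid x_i,a_i]$.*

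*(a) If the pairs $(x_i,a_i)$ are pairwise independent given $s$, the conclusion of Theorem 1 holds.*

*(b) In an MMDP, if Eq. (2) gives a minimizer for every reward function when $Q^{(t)}=0$, then the actions are pairwise independent given $s$.*

For example, part (a) covers the non-product policy $(1+\theta a_1a_2a_3)/8$ on $\{-1,1\}^3$, where $0<|\theta|\le1$.

**Relation to Prior Work.** Each earlier route can begin with the same reduction to one state. They then proceed as follows.

- *Pseudoinverse* [1]. One replaces the sampled target by its mean, encodes the regression as a matrix with exponentially many rows, and proposes a pseudoinverse. One then verifies the Penrose identities and simplifies the null-space term.
- *Stationarity* [9, 11, 12]. One differentiates the loss, solves the coupled equations, and uses convexity to show that their solutions are minimizers.
- *Projection* [7, 8]. One proposes $\widehat Y=\sum_ig_i-(n-1)\mu$ and computes $\mathbb E[g_j\mid x_i,a_i]$ for all $i,j$. From this one deduces that $Y-\widehat Y$ is orthogonal to all additive functions, and applies the Pythagorean theorem. This identifies $Q_{\rm tot}$. A further argument finds the tables $Q_i$ with that sum.

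Eq. (3) replaces each of these sequences by one expansion. It needs no proposed joint solution, and it yields existence, optimality and the individual tables together. The saving over [1] is several pages. The projection proof is already short, and the saving there consists of the orthogonality argument and the separate recovery of the tables.

### 4.3 The Role of the Data Distribution

Summing Eq. (2) over the agents gives

$$
Q^{(t+1)}_{\rm tot}=\sum_{i=1}^ng_i-(n-1)\mu. \tag{4}
$$

The negative coefficient allows errors to grow, and the data distribution decides whether they do.

#### 4.3.1 Divergence with Offline Data

We use the example of [1], an MMDP with two agents, actions $\{1,2\}$ and states $s_1,s_2$. The state $s_1$ is absorbing. At $s_2$, the joint action $(2,2)$ leads to $s_1$, and the others stay at $s_2$. The only nonzero reward is $r(s_2,(1,1))=1$.

**Proposition 2 ([1, Propositions 1 and 2]).** *In this MMDP, with uniform data and $\gamma\in[4/5,1)$, we have $V_{Q^{(t)}}(s_2)\to\infty$ from every initialization. Hence $\mathcal T_D^{\rm LVF}$ need not be a $\gamma$-contraction.*

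#### 4.3.2 Stability with On-Policy Data

In on-policy FQI-LVF, the data for each iteration come from the current $\epsilon$-greedy policy. Each agent independently plays a uniformly random action with probability $\epsilon$, and its greedy action otherwise. Denote the resulting operator by $\mathcal T_\epsilon^{\rm LVF}$. We take the residue to be zero, since it affects neither joint values nor greedy actions.

**Assumption 2 (Unique Optimal Policy [1]).** For each $s$, the function $Q^*(s,\cdot)$ has a unique maximizer $\boldsymbol\pi^*(s)$.

Let $|\mathcal A|\ge2$. Let $\Delta$ and $H$ be the minimum and maximum of $V^*(s)-Q^*(s,\mathbf a)$ over all $s$ and all $\mathbf a\neq\boldsymbol\pi^*(s)$, so that $0<\Delta\le H$. Define

$$
\mathcal B=\big\{Q\in\mathcal Q^{\rm LVF}:\ \boldsymbol\pi_Q=\boldsymbol\pi^*,\ \|V_Q-V^*\|_\infty\le\Delta/4\big\}.
$$

**Theorem 2.** *Suppose that Assumption 2 holds and*

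$$
0<\epsilon\le\frac{\Delta\sqrt{1-\gamma}}{4nH}.
$$

*Then $\mathcal T_\epsilon^{\rm LVF}$ maps $\mathcal B$ into itself and has exactly one fixed point $Q^\epsilon$ in $\mathcal B$. For every $Q^{(0)}\in\mathcal B$,*

$$
\|V_{Q^{(t)}}-V_{Q^\epsilon}\|_\infty\le\Big(\frac{1+\gamma}{2}\Big)^t\|V_{Q^{(0)}}-V_{Q^\epsilon}\|_\infty .
$$

**Relation to Prior Work.** Theorem 2 contains the invariance and fixed-point statements of [1, Lemma 3 and Theorems 2 and 4]. Their proof uses five auxiliary lemmas and Brouwer's theorem, and its bound on $\epsilon$ carries the factor $n^{-3}2^{-n}|\mathcal A|^{1-n}$. We use instead that the update is affine in $V_Q$ while the greedy policy stays fixed. Geng et al. [15] use the analogous observation for the dynamics of $\epsilon$-greedy Q-learners. Appendix B.3 shows that the order $1/n$ cannot be improved for fixed $\gamma$ and $H/\Delta=2$.

## 5 Conclusion

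This paper derives the credit assignment of linear value factorization from one variance identity. The identity separates what each agent learns alone from the one constant that the team must share. We end with two questions that it leaves open.

**Correlated Data.** A replay buffer mixes several product policies, and such a mixture is usually not pairwise independent. Eq. (3) then gains the term $\sum_{i\ne j}\operatorname{Cov}(Q_i,Q_j)$. It would be useful to control this term along a training run.

**Other Factorizations.** Our computation depends on additivity. We do not know a comparable identity for monotonic factorization [3].

## A Omitted Proofs in Section 4.2

*Proof of Proposition 1.* (a) Variances of pairwise independent variables add, so Eq. (3) and the argument after it remain valid.

(b) Fix a state $s$, an agent $j$ and an action $b$, and take $Y=r=\mathbb I[a_j=b]$. This target is additive, so the minimum loss is zero. Also $g_j=Y$. If Eq. (2) gives a minimizer, then Eq. (4) yields $\sum_{i\ne j}(g_i-\mu)=0$ almost surely.

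Take the covariance with $Y$. Since $\operatorname{Cov}(Y,g_i)=\operatorname{Var}g_i$, we get $\sum_{i\ne j}\operatorname{Var}g_i=0$. Hence $g_i=p_D(a_j=b\mid s,a_i)$ does not depend on $a_i$ for any $i\ne j$. As $s$, $j$ and $b$ were arbitrary, the actions are pairwise independent given the state. $\square$

## B Omitted Proofs in Section 4.3

### B.1 Proof of Proposition 2

Put $u_t=V_{Q^{(t)}}(s_1)$ and $d_t=V_{Q^{(t)}}(s_2)-u_t$. The target at $s_1$ is the constant $\gamma u_t$, so $u_{t+1}=\gamma u_t$ and $u_t\to0$. The target at $s_2$, after subtracting $u_{t+1}$ from every entry, is

$$
\begin{pmatrix}1+\gamma d_t&\gamma d_t\\ \gamma d_t&0\end{pmatrix}.
$$

Its row and column means are $\frac12+\gamma d_t$ and $\frac12\gamma d_t$, and its overall mean is $\frac14(1+3\gamma d_t)$. Evaluating Eq. (4) at $(1,1)$ and $(1,2)$ gives

$$
d_{t+1}\ge\max\Big\{\frac{3+5\gamma d_t}{4},\ \frac{1+3\gamma d_t}{4}\Big\}\ge d_t+\frac14.
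$$

The last step uses the first entry when $d_t\ge0$ and the second when $d_t<0$. Thus $V_{Q^{(t)}}(s_2)=u_t+d_t\to\infty$. The iterates of a contraction are bounded, so the operator is not a contraction. $\square$

### B.2 Proof of Theorem 2

Set $\delta=\Delta/4$, $\kappa=2n^2\epsilon^2$ and $\rho=(1+\gamma)/2$. The hypothesis and $\Delta\le H$ give

$$
\epsilon\le\tfrac14,\qquad n\epsilon H\le\delta,\qquad \gamma(1+2\kappa)\le\rho,\qquad \kappa H\le(1-\rho)\delta. \tag{5}
$$

For a function $V$ of joint observations, let $y_V(s,\mathbf a)=r(s,\mathbf a)+\gamma\mathbb E[V(\mathbf x')\mid s,\mathbf a]$. Then $y_{V^*}=Q^*$ and $\|y_V-y_{V'}\|_\infty\le\gamma\|V-V'\|_\infty$.

Let $\Phi(V)$ be the solution in Eq. (2) for the target $y_V$, with zero residue and with data that are $\epsilon$-greedy around $\boldsymbol\pi^*$. Define

$$
F(V)(\mathbf x)=\Phi(V)_{\rm tot}(\mathbf x,\boldsymbol\pi^*(s)),\qquad \mathcal V=\{V:\|V-V^*\|_\infty\le\delta\}.
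$$

In the first two steps, fix $s$ and write $\mathbf a^*=\boldsymbol\pi^*(s)$. The target and the behavior policy depend on observations only through $s$, so $g_i$ is a function of $a_i$ alone.

**Step 1: the greedy policy is preserved.** Let $V\in\mathcal V$ and $b\ne a_i^*$. Some agent other than $i$ deviates from $\mathbf a^*$ with probability $q\le(n-1)\epsilon<n\epsilon$. The difference $Q^*(s,a_i^*\oplus a_{-i})-Q^*(s,b\oplus a_{-i})$ is at least $\Delta$ when no other agent deviates, and is always at least $-H$. By Eq. (5),

$$
g_i(a_i^*)-g_i(b)\ge(1-q)\Delta-qH-2\gamma\delta\ge\Delta-2qH-2\delta>0.
$$

So $\boldsymbol\pi^*$ is the unique greedy policy of $\Phi(V)$, and $V_{\Phi(V)}=F(V)$.

**Step 2: the values contract.** Each agent deviates with probability $p=\epsilon(1-1/|\mathcal A|)$, so the number $K$ of deviating agents is binomial with parameters $(n,p)$. Since $g_i(a_i^*)=\mathbb E\big[y_V\,\mathbb I[a_i=a_i^*]\big]/(1-p)$, Eq. (4) becomes

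$$
F(V)(\mathbf x)=\mathbb E[W\,y_V(s,\mathbf a)],\qquad W=\frac{n-K}{1-p}-(n-1)=\frac{1-K+(n-1)p}{1-p}.
$$

We have $\mathbb EW=1$. When $K\ge1$, we also have $(1-p)|W|\le\binom K2+(n-1)pK$. Taking expectations and using $p\le\epsilon\le\frac14$,

$$
\mathbb E\big[|W|\,\mathbb I[K\ge1]\big]\le\frac{3n(n-1)p^2}{2(1-p)}\le\kappa.
$$

Hence every function $f$ of the joint action satisfies

$$
\big|\mathbb E[Wf]-f(\mathbf a^*)\big|=\big|\mathbb E[W(f-f(\mathbf a^*))]\big|\le\kappa\max_{\mathbf a}|f(\mathbf a)-f(\mathbf a^*)|.
$$

In particular, $|\mathbb E[Wf]|\le(1+2\kappa)\|f\|_\infty$. Apply the displayed bound to $f=Q^*(s,\cdot)$, and this consequence to $f=(y_V-y_{V'})(s,\cdot)$. With Eq. (5), we obtain

$$
\|F(V^*)-V^*\|_\infty\le(1-\rho)\delta,\qquad \|F(V)-F(V')\|_\infty\le\rho\|V-V'\|_\infty.
$$

Thus $F$ maps the closed ball $\mathcal V$ into itself and is a $\rho$-contraction. It has a unique fixed point $V^\epsilon\in\mathcal V$.

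**Step 3: conclusion.** For $Q\in\mathcal B$, the data are $\epsilon$-greedy around $\boldsymbol\pi^*$, so $\mathcal T_\epsilon^{\rm LVF}Q=\Phi(V_Q)$. By Steps 1 and 2, this lies in $\mathcal B$ and has value function $F(V_Q)$.

The tuple $Q^\epsilon=\Phi(V^\epsilon)$ lies in $\mathcal B$ and satisfies $V_{Q^\epsilon}=V^\epsilon$, so it is a fixed point. Any fixed point $Q\in\mathcal B$ has $V_Q=F(V_Q)$. Hence $V_Q=V^\epsilon$ and $Q=\Phi(V^\epsilon)$. The rate follows from $V_{Q^{(t+1)}}=F(V_{Q^{(t)}})$. $\square$

### B.3 Optimality of the Order $1/n$

Take one state, $n\ge4$ agents and $\mathcal A=\{0,1\}$. Let the reward be $1$ if no agent plays $1$, $0$ if exactly one does, and $\frac12$ otherwise. The optimal joint action is all zeros, with $\Delta=\frac12$ and $H=1$. Every target equals the reward plus a constant. For $\epsilon$-greedy data around the optimal action, with $p=\epsilon/2$,

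$$
g_i(0)-g_i(1)=(1-p)^{n-1}-\tfrac12(n-1)p(1-p)^{n-2}=(1-p)^{n-2}\Big(1-\frac{(n+1)\epsilon}{4}\Big).
$$

If $\epsilon>4/(n+1)$, this is negative, and one iteration moves every agent away from its optimal action. No fixed point then has the optimal greedy policy.
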